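# A Finite Protocol in Which Any Majority Defends Any Objective It Supports by a Fixed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition defends an objective of a protocol if every rational play meets the objective whenever the members of the coalition prefer it. We ask how many of the $n$ participants can be left outside the coalition when the protocol is ours to design.

For every finite set of outcomes and every margin $0<\delta<1$, we construct one finite protocol, with trusted coin tosses and no payments, that has the following property. If a majority prefers some set of outcomes to all the others with relative margin $\delta$, then every mixed Nash equilibrium produces an outcome from that set with probability one. The other agents may have arbitrary incentives, and the majority threshold is optimal. For objectives consisting of a single outcome, a variant of the protocol needs no margin. We also determine the exact thresholds for pure equilibria of deterministic protocols and for correlated equilibria.

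## 1 Introduction

A protocol designer seldom knows what the participants want. Jamroga, Melissen and Schnoor [1] proposed to assume only that some of them, the *defenders*, prefer the outcomes that meet an objective to those that violate it. The objective is *defended* if this alone makes every rational play meet it. The defenders follow no prescribed strategy and may disagree about everything else. Nothing is assumed about the remaining agents.

The characterizations in [1] concern a given protocol in which all agents are defenders. They leave open whether protocols can be *built* to tolerate non-defenders, as cryptographic protocols are built to tolerate dishonest parties. Ordinary voting does not do this. If three or more agents all cast the same bad majority vote, none of them gains by changing it.

Suppose there are $n$ agents and $m\ge2$ outcomes. We want a single finite protocol in which every set of $n-f$ agents defends every objective. We prove the following.

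| Rational plays | Protocols | Preference margin | A protocol exists iff |
|---|---|---|---|
| Mixed Nash equilibria | with coin tosses | any fixed $0<\delta<1$ | $n>2f$ |
| Pure Nash equilibria | deterministic | any fixed $0\le\delta<1$ | $n>\max(2,m-1)\,f$ |
| Correlated equilibria | with or without coin tosses | any fixed $0\le\delta<1$ | $f=0$ |

Our main contribution is the first row (Theorem 4.1). The protocol knows neither the objective, nor the defenders, nor their utilities, and it has no bad equilibrium. The margin says that the gap between good and bad outcomes exceeds a fraction $\delta$ of each defender's utility range. It is automatic, for instance, when defenders have utilities in $\{0,\dots,B\}$ and $\delta<1/B$. We remove it for singleton objectives (Theorem 4.6), but not in general.

Section 3 develops the main tool, and Section 4 gives the protocol. Section 5 proves the other two rows, and Section 6 gives an example.

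### 1.1 Related Work

Defendability and the game-theoretic security level come from [1]. The mixed-strategy result stated there for Nash equilibrium is negative, and concerns frames whose outcomes are the strategy profiles themselves. We use the non-injective frames of [1, Section 6], extended with coin tosses.

Our question belongs to implementation theory. Maskin's general construction [2] removes unwanted equilibria by an infinite integer game, as does its extension to mixed equilibria [3]. Jackson [4] showed that finite mechanisms can be strictly weaker once mixed equilibria count. General finite constructions give approximate implementation under assumptions on preferences [5], or use monetary transfers [6].

Eliaz [7] studies implementation with faulty agents, under an equilibrium notion that requires optimality against every faulty behavior. Abraham et al. [8] tolerate agents with unknown utilities, but aim at one robust equilibrium, whereas defendability constrains all equilibria.

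The closest work is the bloc formation mechanism of Kirneva and Núñez [9]. It is finite, uses no transfers, and implements majority rule between two options for voters with strict preferences. We allow any finite number of outcomes, defenders who disagree about the good outcomes, and non-defenders who are indifferent or collude.

From [9] we take the idea that a majority settles a question by naming its own members, with a lottery as the fallback. From [5] we take the use of low-probability branches to discipline other parts of a message. The sealing rule of Section 3, its analysis and Theorem 4.1 are new to our knowledge. Theorem 5.1 is a short application of ideas of Maskin [2] and Nakamura [10], included for comparison.

## 2 Protocols, Games and Defenders

Fix agents $N=\{1,\dots,n\}$ and outcomes $\Omega=\{\omega_1,\dots,\omega_m\}$, where $m\ge2$.

**Definition 2.1 (Frames).** A *frame* $\Gamma$ consists of a finite nonempty set of messages $\Sigma_i$ for each agent, and a map from $\Sigma=\prod_i\Sigma_i$ to probability distributions on $\Omega$. It is *deterministic* if all these distributions are point masses. An *objective* is a set $\gamma$ with $\emptyset\ne\gamma\subsetneq\Omega$. Its elements are *good*, and the other outcomes are *bad*.

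One can think of the agents as sending their messages privately to a trusted party, which computes the outcome. Utilities are functions $u_i:\Omega\to\mathbb R$, and agents maximize expected utility. We write $\mathrm{NE}$, $\mathrm{NE}^{\mathrm{mix}}$ and $\mathrm{CE}$ for pure Nash, mixed Nash and correlated equilibrium.

We use two results of Nash [11]: every finite game has a mixed equilibrium, and every finite symmetric two-player game has a symmetric one.

**Definition 2.2 (Defendability).** Let $0\le\delta<1$. Agent $i$ *supports $\gamma$ with margin $\delta$* if
$$\min_{\gamma}u_i-\max_{\Omega\setminus\gamma}u_i\;>\;\delta\,\Big(\max_\Omega u_i-\min_\Omega u_i\Big).$$
A coalition $D$ *$\delta$-defends* $\gamma$ under a solution concept if the following holds for every utility profile in which all members of $D$ support $\gamma$ with margin $\delta$: a solution exists, and every solution yields a good outcome with probability one.

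The case $\delta=0$ is the notion of [1]. The indicator function of $\gamma$ supports $\gamma$ with every margin $\delta<1$.

**Definition 2.3 (Tolerance).** Let $0\le f<n$. A *quorum* is a set of at least $n-f$ agents. A frame is *$(f,\delta)$-tolerant* if every quorum $\delta$-defends every objective.

**Proposition 2.4.** Under each of the three solution concepts, an $(f,\delta)$-tolerant frame can exist only if $n>2f$.

*Proof.* Otherwise there are two disjoint quorums. Give one of them the indicator utility of some objective, and the other that of its complement. No solution can meet both objectives. ∎

In Sections 3 and 4 the constructions assume $n>2f$, so that any two quorums intersect.

## 3 Gates

Our protocol first selects a tentative outcome, and then allows it to be replaced with small probability. Each possible replacement is controlled by a *gate*. The defenders must be able to shut a gate completely. Yet whenever a gate is shut, some single defender must be able to unshut it.

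Let $\mathcal C$ be a finite set of *pacts*, each of which has a quorum as its set of *parties*. A *gate message* of an agent consists of a bit, saying whether she *requests* the replacement, and an ordered list of distinct pacts to which she is a party.

**Definition 3.1.** Fix a profile of gate messages.

- A pact is *concluded* if all its parties list it. It is *clean* if none of its parties requests.
- A party $k$ *backs* a concluded pact $C$ if $C$ and all concluded pacts before it in her list are clean.
- The gate is *sealed* if some pact is backed by all its parties. It is *open* if the requesters form a quorum.

Let $r$ be the number of requesters, $b$ the number of pairs $(k,C)$ such that $k$ backs $C$, and $\ell$ the total length of the lists. Put $L=n|\mathcal C|$. The *leak* of the gate is
$$\lambda=\begin{cases}0&\text{if the gate is sealed},\\[1mm] \dfrac{1+r+2L-b-\ell}{1+n+2L}&\text{otherwise.}\end{cases}$$

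Since $b,\ell\le L$, an unsealed gate has $0<\lambda\le1$. A sealed gate is not open, because the parties of the sealing pact form a quorum of non-requesters.

**Lemma 3.2.**

(a) Adding a request does not decrease the leak, and keeps an open gate open. It strictly increases the leak if the resulting gate is unsealed.

(b) Suppose the gate is sealed and $j$ requests. It remains sealed if $j$ switches to the *empty message*, which has no request and an empty list.

(c) Let a party $j$ put a pact $C$ at the front of her list, inserting it if necessary. Suppose that afterwards $C$ is clean or is not concluded. Then the leak does not increase. It strictly decreases if the gate was unsealed and, before the change, either $j$ did not list $C$, or $C$ was concluded but not backed by $j$.

*Proof.* (a) The lists are unchanged, $r$ increases, and no backing pair is created. In particular, an unsealed gate stays unsealed.

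(b) Let $C$ seal the gate. As $C$ is clean, $j$ is not a party to it, so $C$ remains concluded. No pact becomes concluded and no pact ceases to be clean. Hence all parties still back $C$.

(c) Concluded pacts remain concluded. The only concluded pact that can newly precede another in some list is $C$, and in that case $C$ is clean. So every backing pair survives, and a sealed gate stays sealed. In the first strict case $\ell$ increases. In the second, $(j,C)$ is a new backing pair. In both cases the gate either becomes sealed or has a smaller positive leak. ∎

The next lemma is the key to the construction. Many pacts may seal a gate at once, so one might expect some seal to survive the request of any single defender. The ordering of the lists rules this out.

**Lemma 3.3.** Let $D$ be a quorum whose members do not all request. Then some member of $D$ strictly increases the leak by adding her request.

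*Proof.* If the gate is unsealed, any non-requester in $D$ will do, by Lemma 3.2(a). So let it be sealed, and suppose that no member of $D$ can unseal it.

Then for each $j\in D$, the profile in which $j$ requests and everything else is unchanged is sealed by some pact $C_j$. Let $Q_j$ be its set of parties. All these profiles have the same lists and the same concluded pacts. By the definition of backing, for $i,j\in D$:
$$\text{if }k\in Q_i\cap Q_j\text{ lists }C_j\text{ no later than }C_i,\text{ then }i\notin Q_j.\tag{1}$$

Consider the symmetric two-player game with strategy set $D$ in which playing $i$ against $j$ pays $1$ if $i\in Q_j$, and $0$ otherwise. Let $w$ be a symmetric equilibrium strategy, and define
$$p(k)=\sum_{j\in D:\ k\in Q_j}w_j\quad(k\in N),\qquad \pi=\max_{i\in D}p(i).$$
The equilibrium condition says that $p(i)=\pi$ whenever $w_i>0$.

We claim that $p(k)\le1-\pi$ for every $k\in N$. This is clear if $p(k)=0$. Otherwise let $J=\{j: w_j>0,\ k\in Q_j\}$, and choose $i\in J$ whose pact $C_i$ comes latest in the list of $k$. By (1), $i\notin Q_j$ for all $j\in J$. Hence
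$$\pi=p(i)\le1-\sum_{j\in J}w_j=1-p(k).$$

Applying the claim to any $k$ with $w_k>0$ gives $\pi\le\frac12$. Since $D$ and all the $Q_j$ have more than $n/2$ members,
$$\frac n2<\sum_j w_j|Q_j|=\sum_{k\in N}p(k)\le|D|\,\pi+(n-|D|)(1-\pi)=\frac n2-(2|D|-n)\Big(\frac12-\pi\Big)\le\frac n2.$$
This is a contradiction. ∎

## 4 Defendability in Mixed Strategies

**Theorem 4.1.** Let $0<\delta<1$. There is an $(f,\delta)$-tolerant frame under $\mathrm{NE}^{\mathrm{mix}}$ iff $n>2f$. In that case the frame can be chosen so that its message sets do not depend on $\delta$, and so that for every objective the coalitions that $\delta$-defend it are exactly the quorums.

Thus, at margin $\delta$, every objective has the same security level, namely the family of all sets of $n-f$ agents. Necessity is Proposition 2.4.

### 4.1 The Protocol

We call $1,\dots,m-1$ *positions*. A message of agent $i$ has three parts.

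**Ballot.** At each position $k$ she votes either *stop* or *pass*. The *tentative outcome* is $\omega_p$, where $p$ is the first position at which a quorum votes stop, or $p=m$ if there is no such position.

For $y=\omega_p$ and a message $a$, let $A_y(a)$ be the set of positions at which $a$ votes in favor of $y$. These are the positions $k<p$ at which it passes, together with $p$ if $p<m$ and it stops there. The following is immediate.

> (M) If the tentative outcome is $y$, and one message $a$ is replaced by $a'$ with $A_y(a')\supseteq A_y(a)$, then the tentative outcome is still $y$.

**Gate messages.** There is a gate $(y,v)$ for every ordered pair of distinct outcomes. Its pacts are all tuples $(Q,(W_j)_{j\in Q})$, where $Q$ is a quorum, forming the set of parties, and each $W_j$ is a set of positions. Agent $i$ sends a gate message to every gate. Her message $a$ may list a pact at gate $(y,v)$ only if $W_i\subseteq A_y(a)$.

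**Claims.** For every outcome $y$ and position $k$, she names a *claim* $c_i(y,k)\in\Omega$. The claim $y$ is always allowed. Any other claim must agree with her vote at $k$. It must be $\omega_k$ if she stops there, and some $\omega_l$ with $l>k$ if she passes.

Put
$$\eta=\frac\delta4,\qquad\theta=\frac{\eta\delta}{nm}.$$
Given the tentative outcome $y$, the trusted party proceeds as follows.

1. With probability $1-\eta-\theta$, it outputs $y$.
2. With probability $\eta$, it draws an agent $i$ and a position $k$ uniformly, and sets $v=c_i(y,k)$. It outputs $v$ if $v\ne y$ and gate $(y,v)$ is open. Otherwise it outputs $y$.
3. With probability $\theta$, it draws $v\ne y$ uniformly. It outputs $v$ with probability equal to the leak of gate $(y,v)$, and $y$ otherwise.

The leak gives a single agent a strict incentive to request a good replacement. The claims then give her a strict incentive to correct her ballot, even where her vote is not pivotal. We record one consequence of the definition.

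> (G) A change confined to gate $(y,v)$ has no effect unless the tentative outcome is $y$. In that case it only moves probability between $y$ and $v$. The probability of $v$ is $\theta\lambda/(m-1)$, plus a nonnegative amount determined by the claims if the gate is open.

### 4.2 Correctness

Let a quorum $D$ support $\gamma$ with margin $\delta$. Normalize each defender's utility to have minimum $0$ and maximum $1$. For her, every good outcome is then better than every bad one by more than $\delta$.

Fix a mixed equilibrium, and let $S_i$ be the support of agent $i$'s strategy. A *scenario* is an element of $\prod_iS_i$. A message $a'$ *beats* $a\in S_i$ if substituting it for $a$ does not lower $i$'s utility in any scenario in which she sends $a$, and raises it in at least one. Since messages in $S_i$ are best responses, none of them is beaten.

**Lemma 4.2.** In every scenario with a bad tentative outcome $y$, gate $(y,v)$ is open for every good $v$.

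*Proof.* Otherwise some defender does not request at this gate. By Lemma 3.3, some defender strictly increases its leak in this scenario by adding her request. By Lemma 3.2(a) and (G), in every scenario this change can only move probability from $y$ to $v$. So her message is beaten. ∎

**Lemma 4.3.** In every scenario the tentative outcome is good.

*Proof.* Let $\omega_t$ be the good outcome with the largest index. Call a vote *wrong* if it stops at a position $k<t$ with $\omega_k$ bad, or if it passes at position $t$. For $0\le k<t$, every profile satisfies:

> (∗) If no position up to $k$ has a quorum of stop votes, and no defender votes wrongly after $k$, then the tentative outcome is good.

Indeed, every quorum meets $D$, so no bad position between $k$ and $t$ gets a quorum. Moreover, either $t=m$ or all of $D$ stop at $t$.

Suppose some scenario has a bad tentative outcome. By (∗) with $k=0$, some defender votes wrongly in it. Let $k$ be the largest position at which a defender votes wrongly in any scenario with a bad tentative outcome. Let $i$ be such a defender and $a$ her message in such a scenario. Obtain $a'$ from $a$ as follows:

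- reverse the vote at $k$;
- set $c_i(y,k)=y$ for good $y$, and $c_i(y,k)=\omega_t$ for bad $y$;
- delete from the lists all pacts that are no longer allowed.

The claim $\omega_t$ agrees with the corrected vote, so $a'$ is a valid message. The wrong vote allowed only bad claims at $(y,k)$, apart from $y$ itself.

Take any scenario in which $i$ sends $a$. Let $y$ be its tentative outcome, and $y'$ the tentative outcome after substituting $a'$.

*Case 1: $y$ is good.* Write $y=\omega_p$, so that $p\le t$. Either the new vote is a stop at $t\ge p$, or it is a pass at $k\ne p$. In both cases $A_y(a')\supseteq A_y(a)$. Thus $y'=y$ by (M), and the gates $(y,\cdot)$ are unchanged. The only possible effect is that a bad claim is replaced by $y$. Agent $i$ loses nothing.

*Case 2: $y$ is bad and $y'=y$.* Requests are unchanged, so the same gates are open. When $(i,k)$ is drawn in branch 2, the result used to be bad. By Lemma 4.2 it is now $\omega_t$. Branch 1 and the rest of branch 2 are unchanged, and the loss in branch 3 is at most $\theta$. The gain is therefore at least
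$$\frac{\eta\delta}{n(m-1)}-\theta>0.$$

*Case 3: $y$ is bad and $y'\ne y$.* If $k=t$, then $y'=\omega_t$. If $k<t$, then $y=\omega_k$ and position $k$ has lost its quorum. By the maximality of $k$, no defender votes wrongly after $k$ in this scenario, so $y'$ is good by (∗). In either case branch 1 changes from a bad to a good outcome. As $\eta+\theta\le\delta/2$, the gain is at least
$$(1-\eta-\theta)\delta-(\eta+\theta)\ge\frac{\delta(1-\delta)}2>0.$$

Case 2 or Case 3 occurs in at least one scenario. So $a'$ beats $a$, a contradiction. ∎

It remains to show that a good tentative outcome is never replaced by a bad one. A gate $(y,x)$ matters only when the ballots yield $y$, and conditioning on this event correlates the agents' messages. The sets $W_j$ in the pacts deal with this difficulty.

**Lemma 4.4.** In every scenario, with tentative outcome $y$, gate $(y,x)$ is sealed for every bad $x$.

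*Proof.* Suppose that the gate is unsealed in a scenario $s$ with tentative outcome $y$. By Lemma 4.3, $y$ is good. All requests and lists below refer to gate $(y,x)$. Consider the pact
$$C=\big(D,(A_y(s_j))_{j\in D}\big).$$
For $j\in D$, call $a\in S_j$ *eligible* if $A_y(a)\supseteq A_y(s_j)$. Among the messages in $S_j$, exactly the eligible ones may list $C$. In particular, $s_j$ is eligible.

*First, no eligible message requests.* Suppose that an eligible $a\in S_j$ does. By Lemma 3.2(a) and (G), withdrawing the request never harms $j$. It strictly benefits her in every scenario where the tentative outcome is $y$ and the gate is unsealed. Since $a$ is not beaten, the gate is sealed in every scenario in which $j$ sends $a$ and the tentative outcome is $y$.

Let $s_j'$ be $s_j$ with its message to this gate replaced by the empty message. Take any scenario $(s_j,z_{-j})$ with tentative outcome $y$. Then $(a,z_{-j})$ is also a scenario, and by (M) its tentative outcome is $y$. So the gate is sealed at $(a,z_{-j})$. By Lemma 3.2(b), it is sealed at $(s_j',z_{-j})$ too.

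Thus, in all these scenarios, $s_j'$ moves the whole probability of $x$ to $y$. That probability is positive in $s$, and other scenarios are unaffected. So $s_j'$ beats $s_j$, a contradiction.

*Second, $C$ seals the gate in $s$.* Let any $j\in D$ modify $s_j$ by putting $C$ at the front of her list. Consider a scenario in which she sends $s_j$. If $C$ is concluded after the change, then all the defenders' messages in that scenario are eligible, so $C$ is clean by the first part. Hence Lemma 3.2(c) applies in every such scenario. Requests are unchanged, so by (G) the modification never harms $j$.

As $s_j$ is not beaten, the modification cannot strictly decrease the leak in $s$. By the first strict case of Lemma 3.2(c), every $j\in D$ already lists $C$ in $s$, so $C$ is concluded. By the second, every $j\in D$ backs $C$ in $s$. The gate is therefore sealed in $s$, a contradiction. ∎

*Proof of Theorem 4.1.* The frame is finite, so a mixed equilibrium exists. By Lemmas 4.3 and 4.4, in every scenario the tentative outcome is good, and every gate from it to a bad outcome is sealed. Such a gate is not open and has leak zero. Hence the outcome is good with probability one. The margin enters the frame only through $\eta$ and $\theta$.

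Now let $D$ have fewer than $n-f$ members, all with the indicator utility of $\gamma$. Let the other agents have constant utilities and send fixed messages that request at every gate. Let $D$ play a mixed equilibrium of the resulting game. This is an equilibrium of the whole game. Every quorum contains a requester, so no gate is sealed and every outcome has positive probability. Thus $D$ does not $\delta$-defend $\gamma$. ∎

**Remark 4.5.** The three lemmas use only two facts: the scenarios form a set $\prod_{i\in D}S_i\times T$, where $T$ is a set of joint messages of the non-defenders, and no defender's message is beaten. So the guarantee also holds when the non-defenders collude and draw their messages from any joint distribution, provided that it is independent of the defenders' randomization and the defenders play best responses.

### 4.3 Singleton Objectives

When the defenders share a favorite outcome, the margin can be dropped.

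**Theorem 4.6.** If $n>2f$, there is a frame in which every quorum $0$-defends every singleton objective under $\mathrm{NE}^{\mathrm{mix}}$.

*Proof.* Keep the ballots. Use one gate for each outcome $v$, regardless of the tentative outcome $y$. Its pacts are the quorums, and any party may list them. Each agent names one claim $c_i(k)=\omega_l$ for each position $k$, with $l\le k$ if she stops at $k$ and $l\ne k$ if she passes.

With probability $\frac12$, a uniformly drawn claim is output if its gate is open. With probability $\frac12$, a uniformly drawn $v\in\Omega$ is output with probability equal to its leak. In all remaining cases $y$ is output.

Let a quorum $D$ support $\{\omega_t\}$, and fix an equilibrium. A request for $\omega_t$ can only move probability to $\omega_t$. As in Lemma 4.2, the gate of $\omega_t$ is therefore open in every scenario with $y\ne\omega_t$.

Suppose such a scenario exists, and choose $k$, $i$ and $a$ as in Lemma 4.3. The wrong vote forbids $c_i(k)=\omega_t$. Reverse the vote and make that claim. As before, the tentative outcome either stays the same or becomes $\omega_t$, and no gate changes. So probability moves only to $\omega_t$. In a scenario with $y\ne\omega_t$, the draw of this claim used to give a bad outcome and now gives $\omega_t$. Hence $a$ is beaten, a contradiction.

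So $y=\omega_t$ in every scenario. The proof of Lemma 4.4 now applies to the gate of each bad outcome, with $C=D$ and all messages eligible. ∎

## 5 Defendability under Pure and Correlated Equilibria

### 5.1 Pure Nash Equilibrium

In deterministic frames with pure strategies, tolerance deteriorates as the number of outcomes grows.

**Theorem 5.1.** Let $0\le\delta<1$. There is a deterministic $(f,\delta)$-tolerant frame under $\mathrm{NE}$ iff $n>\max(2,m-1)\,f$.

*Proof. Necessity.* By Proposition 2.4, it suffices to consider $m\ge4$ and $n\le(m-1)f$. Partition $N$ into possibly empty sets $B_1,\dots,B_{m-1}$ of size at most $f$. Let $\gamma=\Omega\setminus\{\omega_m\}$, and read the indices of good outcomes modulo $m-1$. Let the agents in $B_k$ strictly prefer $\omega_{l+1}$ to $\omega_l$ for every $l\ne k$. Make the bad outcome bad enough that everybody supports $\gamma$ with margin $\delta$.

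Tolerance gives an equilibrium $s$ with a good outcome $\omega_l$. No member of the quorum $N\setminus B_l$ can obtain $\omega_{l+1}$ by deviating from $s$. Give these agents the indicator utility of $\{\omega_{l+1}\}$, and give the others constant utilities. Then $s$ is still an equilibrium, contradicting tolerance.

*Sufficiency.* If $f=0$, let one agent name the outcome. Otherwise $n\ge3$, and we use a finite form of Maskin's mechanism.

A *proposal* is a tuple $(\omega,(L_i)_{i\in N},h)$ with a label $h\in N$ and $\omega\in L_i\subseteq\Omega$ for all $i$, such that $\{i:v\notin L_i\}$ is not a quorum for any $v\in\Omega$. Each agent sends a proposal and a residue modulo $n$.

- If all proposals coincide, their outcome $\omega$ is chosen.
- If all but agent $j$'s coincide, the outcome proposed by $j$ is chosen when it lies in the set $L_j$ of the common proposal. Otherwise the common $\omega$ is chosen.
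- In all other cases, the sum of the residues selects the agent whose proposed outcome is chosen.

At every profile and for every outcome $v$, each quorum contains an agent who can obtain $v$ unilaterally. If the proposals coincide, this follows from the condition on the sets $L_i$. If they do not, then for at most one agent do all the others agree. Every other agent can send $(v,(\Omega,\dots,\Omega),h)$ with a label unused by the others, and select herself by her residue. Quorums have at least two members, so each contains such an agent. Hence every equilibrium is good when a quorum supports $\gamma$.

For existence, say that $v$ *dominates* $\omega$ if a quorum strictly prefers $v$ to $\omega$. Since quorums intersect, no bad outcome dominates a good one. Any $m-1$ quorums share an agent, so domination has no cycle within $\gamma$. Thus some $\omega\in\gamma$ is undominated. The sets $L_i=\{v:u_i(v)\le u_i(\omega)\}$ define a valid proposal, and sending it unanimously is an equilibrium. ∎

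### 5.2 Correlated Equilibrium

Theorem 4.1 relies on the defenders randomizing independently. This assumption cannot be dropped, even for a single objective and its complement.

**Theorem 5.2.** Let $0\le\delta<1$. Suppose that in some frame, under $\mathrm{CE}$, every coalition in a nonempty family $\mathcal F$ $\delta$-defends $\gamma$, and some coalition $\delta$-defends $\Omega\setminus\gamma$. Then the coalitions in $\mathcal F$ have a common member. Consequently, an $(f,\delta)$-tolerant frame under $\mathrm{CE}$ exists iff $f=0$.

*Proof.* Let $\varphi(s)$ be the probability of $\gamma$ at profile $s$, and call $s$ *safe* if $\varphi(s)=1$. Safe profiles exist because $\gamma$ is defended. For $c\in\Sigma_i$, put
$$Z_i(c)=\{s_{-i}:(c,s_{-i})\text{ is safe}\}.$$
For each agent choose $a_i$ such that $Z_i(a_i)$ is maximal under inclusion, and let $E_i=\{c:Z_i(c)=Z_i(a_i)\}$.

We claim that for $D\in\mathcal F$, every profile that agrees with $a$ on $D$ is safe. Suppose that $(a_D,z)$ is unsafe. Replacing one message at a time shows that all profiles in $\prod_{i\in D}E_i\times\{z\}$ are unsafe. Let $b$ maximize $\varphi$ among them.

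Give the members of $D$ the indicator utility of $\gamma$, and give the others constant utilities. Recommend $b$ with probability $\varepsilon$, and a uniformly drawn safe profile otherwise. A defender $i$ who is told anything other than $b_i$ already receives her maximal utility. Suppose she switches to $c$ when told $b_i$.

- If $c\in E_i$, nothing changes on the safe profiles, and she gains nothing at $b$.
- If $c\notin E_i$, maximality gives $Z_i(b_i)\not\subseteq Z_i(c)$. She loses at least a fixed positive multiple of $1-\varepsilon$ on the safe profiles, and gains at most $\varepsilon$ at $b$.

For small $\varepsilon>0$ we obtain a correlated equilibrium that violates $\gamma$ with positive probability. This proves the claim.

If $\mathcal F$ has no common member, every agent lies outside some $D\in\mathcal F$. By the claim, $a$ and all unilateral deviations from it are safe. So $a$ is an equilibrium when everybody has the indicator utility of $\Omega\setminus\gamma$, and no coalition defends that objective. This is a contradiction.

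Finally, the quorums have a common member only if $f=0$. In that case it suffices to let one agent name the outcome. ∎

## 6 Example: Choosing a Contract to Sign

Five parties have deposited signatures on three drafts of a contract with a reliable trusted party. It will either release one fully signed draft or abort, so there are four outcomes. Each party rates the outcomes with integers from $0$ to $10$.

Take $f=2$ and $\delta=1/11$ in Theorem 4.1. If any three parties rate every draft above aborting, then a contract is signed in every mixed equilibrium. This holds even if their preferences over the drafts form a Condorcet cycle and the other two parties collude against them. If instead three parties rate the first two drafts above both other outcomes, the same protocol releases one of those two drafts.

By Theorem 5.1, a deterministic protocol can give such guarantees for all objectives under pure equilibrium only with $f\le1$, if it must work for all utilities with this margin. By Theorem 5.2, no protocol gives them under correlated equilibrium with $f\ge1$.

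## 7 Conclusions

We have shown that one finite protocol with trusted coin tosses lets any majority defend any objective that it supports with a fixed positive margin, in all mixed Nash equilibria. The majority threshold is optimal, and the guarantee cannot be extended to correlated equilibria unless all agents are defenders.

We have not settled whether Theorem 4.1 holds with $\delta=0$ when there are three or more outcomes. Our messages can be exponentially long in $n$ and $m$, and it would be useful to shorten them. It also remains open which intersecting families of coalitions, beyond thresholds, can be the security level of all objectives at once.
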